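# A Ceiling on the Harm from Homogeneous Pricing Algorithms When Prices Are Flexible

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms often predict willingness to pay with algorithms that make the same mistakes. Jo et al. (2025) showed that this *homogeneity* harms consumers when two firms choose between two fixed prices. We ask how large the harm can be when $n$ identical firms may charge any price and a fraction $\lambda$ of consumers, whom firms cannot identify, do not compare prices. Call an outcome homogeneous if, for every $x$, consumers with valuation $v>x$ are quoted more than $x$ by all firms at least as often as independent firms with the same average quoting rate would do so.

We prove that *(1)* in every homogeneous equilibrium, profit plus deadweight loss is at most $\lambda\int_0^\infty\Pr(v>x)^{1-1/n}dx$ whenever this integral is finite. Perfect information gives $\lambda\,\mathbb E v$. *(2)* For $n\ge3$ and every valuation distribution with finite mean, the bound is asymptotically attained as $\lambda\to0$. *(3)* For two firms whose prices are conditionally i.i.d. and who together serve every consumer, the exact asymptotic constant is $\sqrt{\mathbb E v^2}$, and independent errors achieve it. Finally, in symmetric equilibrium, firms that share one algorithm earn the lowest profit compatible with its accuracy.

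## 1. Introduction

A firm that personalizes prices must first predict what each consumer will pay. Competitors often build these predictions from the same data, vendors and pre-trained models, so their errors are correlated. Jo et al. (2025) showed that this can soften competition. In their model, two firms choose for each consumer between a posted price and a fixed discount. As long as the firms follow their algorithms, more correlation lowers consumer welfare, and firms may give up accuracy to obtain it.

How much harm can this mechanism do? Their model cannot say, because the two prices, and hence the possible markups, are given in advance. An answer must let firms choose prices. It should also hold for all algorithms, since a regulator rarely knows what each firm's model sees.

**Correlation and competition.** We keep the consumers of Jo et al.: a fraction $\lambda$ take the first acceptable price they meet, and the rest take the lowest. We allow any number of firms, any prices, any valuation distribution $F$ with finite mean, and any joint distribution of predictions. We measure homogeneity with a version of the outcome homogenization index of Bommasani et al. (2022). The answer is governed by one statistic,
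$$\Lambda_n(F)=\int_0^\infty \Pr(v>x)^{1-1/n}\,dx .$$

**Our contributions.** When $\Lambda_n(F)$ is finite, consumers lose at most $\lambda\Lambda_n(F)$ in any homogeneous equilibrium, relative to pricing at cost (Theorem 4.1). Perfectly informed firms already cost them $\lambda\,\mathbb Ev$. Thus homogeneous errors multiply the loss by at most $\Lambda_n(F)/\mathbb Ev$, which is $6/5$ for three firms and uniform valuations.

With three or more firms, this factor is exact for every $F$ as $\lambda\to0$ (Theorem 4.2). For two firms, we find the exact limit among equilibria with conditionally i.i.d. prices in which every consumer buys (Theorem 4.3). We also show that no firm gives up accuracy to join a monoculture, provided the monoculture plays a symmetric equilibrium (Corollary 5.2).

## 2. Related Work

**Homogeneity and monoculture.** Kleinberg and Raghavan (2021) study the welfare effects of decision-makers sharing an algorithm. Bommasani et al. (2022) compare the rate at which every system fails an individual with the rate expected under independence. Our starting point is Jo et al. (2025), who bring these ideas to pricing and leave a Gaussian copula model with many firms for future work. Our upper bound covers its flexible-price version when correlations are nonnegative and firms have equal accuracies and a common strategy.

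**Economic models of oligopoly pricing.** With known valuations, our game is Varian's (1980) model of sales. The closest work in method is Bergemann et al. (2021). They bound prices across all information structures about *how many quotes* a consumer holds. Our firms know nothing about that and instead receive signals about *valuations*, subject to a restriction on dependence.

We borrow two tools from Bergemann et al. (2017, 2021): the deviation that caps all of a firm's prices at one level (see also Feldman et al., 2016), and signals that leave losing firms indifferent to undercutting. We also use the observation of Baye et al. (1992) that two firms can compete while the others keep high prices. The functional $\Lambda_n$ is known in insurance as a proportional hazards premium (Wang, 1995).

**Personalized pricing.** Bergemann et al. (2015) characterize the effects of segmentation under monopoly. Rhodes and Zhou (2024) and Elliott et al. (2026) treat differentiated products. Armstrong and Vickers (2019) and Tekdir (2026) study information about which consumers are captive. The idea that mistakes can soften competition appears in Chen et al. (2001), where the mistakes concern loyalty. Groh (2021) studies noisy binary signals of valuations under sequential search.

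**Algorithmic collusion.** When all consumers compare prices, equal-cost firms earn nothing in any correlated equilibrium (Jann and Schottmüller, 2015). Xu et al. (2026) extend this to arbitrary signals about bounded valuations and ask what happens for unbounded ones. We obtain quantitative bounds for homogeneous outcomes with frictions, and Proposition 4.5 shows that their conclusion can fail for unbounded valuations with finite mean. Hartline et al. (2024) propose auditing pricing algorithms by their regret. Theorem 4.4 complements such audits.

## 3. Model

There are $n\ge2$ firms selling identical goods at zero cost. A consumer has valuation $v>0$ with distribution $F$ and finite mean. We write $\bar F(x)=\Pr(v>x)$. Firm $i$ may quote any price $p_i\ge0$, and a price is *acceptable* if it is at most $v$.

**Consumer behavior.** With probability $\lambda\in[0,1)$ the consumer is *lazy* and buys from a uniformly random firm among those with acceptable prices. Otherwise she is a *shopper* and buys at the lowest acceptable price, breaking ties uniformly. With no acceptable price she buys nothing. Laziness is independent of valuations and predictions. For $n=2$ and prices restricted to $\{L,H\}$, this gives the payoff matrices of Jo et al., with their $\sigma=\lambda/2$.

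**Firms' utility and information structure.** Firms maximize expected revenue. Firm $i$'s *algorithm* is a private signal $\xi_i$ in a standard Borel space. The joint law of $(v,\xi_1,\dots,\xi_n)$ is arbitrary and commonly known.

**Equilibrium concept.** We use Bayes Nash equilibrium, allowing mixed strategies. An *outcome* is a joint law of $(v,p_1,\dots,p_n)$. We write $\Pi$ for total profit and
$$\mathrm{Loss}=\mathbb Ev-\text{consumer surplus}=\Pi+\text{deadweight loss}.$$

Our *benchmark* is Varian's symmetric equilibrium when all firms know $v$. For $\lambda>0$, each firm independently prices above $x\in(0,v]$ with probability
$$G_v(x)=\min\Big\{1,\ \frac{\lambda}{n(1-\lambda)}\Big(\frac vx-1\Big)\Big\}^{1/(n-1)} .$$
Every price in the support earns $\lambda v/n$ and none earns more, so $\Pi=\mathrm{Loss}=\lambda\,\mathbb Ev$.

**Homogeneity.** For each $x\ge0$, let
$$t(x)=\frac1n\sum_i\Pr(p_i>x,\ v>x),\qquad s(x)=\Pr\big(\min_i p_i>x,\ v>x\big).$$
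When $t(x)>0$, the *homogenization index* at $x$ is
$$h(x)=\frac{s(x)/\bar F(x)}{\big(t(x)/\bar F(x)\big)^n}.$$
An outcome is **homogeneous** if $h(x)\ge1$ wherever it is defined, that is, if $t^n\le s\bar F^{\,n-1}$.

When firms quote above $x$ at equal rates, $h(x)$ is the index of Bommasani et al. on the population $\{v>x\}$. When rates differ, we use their arithmetic mean instead of their geometric mean, which makes homogeneity more demanding.

An outcome has a **common factor** if prices are i.i.d. conditional on $v$ and some latent variable $\omega$, such as a shared dataset.

**Lemma 3.1.** *Every common-factor outcome is homogeneous. So is every outcome in which equally accurate firms use a common strategy and have the binary signals of Jo et al., either with $\rho\in[0,1]$ or from a Gaussian copula with nonnegative correlations.*

## 4. Main Results

We first bound the harm from homogeneous algorithms. We then identify when the bound is reached and what it takes to exceed it. Proofs are in Appendix B.

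**(1) Homogeneity places a ceiling on consumer harm.**

**Theorem 4.1.** *Let $n\ge2$, $\lambda\in[0,1)$ and $\Lambda_n(F)<\infty$. For any algorithms and any equilibrium with a homogeneous outcome,*
$$\Pi\le\mathrm{Loss}\le\lambda\,\Lambda_n(F).$$

To see why, consider a firm that caps its prices at $x$. It gives up the margin on its sales above $x$, which include lazy sales that scale with $t(x)$. It gains shoppers whenever all firms would have priced above $x$, which has probability $s(x)$. High prices are therefore easiest to sustain when firms price high often but rarely together. Homogeneity limits how rare that can be.

| Valuations | $\Lambda_n(F)$ | $\Lambda_2/\mathbb Ev$ | $\Lambda_3/\mathbb Ev$ |
|---|---|---|---|
| $3$ with probability $3/4$, otherwise $1$ | $1+2(3/4)^{1-1/n}$ | $1.09$ | $1.06$ |
| Uniform on $[0,1]$ | $n/(2n-1)$ | $4/3$ | $6/5$ |
| Exponential with mean $1$ | $n/(n-1)$ | $2$ | $3/2$ |

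*Table 1. The ceiling relative to the benchmark.*

**(2) With three or more firms, the ceiling is asymptotically exact for every population.** Let $\Pi^{\rm hom}(\lambda)$ be the supremum of profit over all algorithms and all homogeneous equilibria.

**Theorem 4.2.** *For every $n\ge3$ and every $F$,*
$$\lim_{\lambda\downarrow0}\Pi^{\rm hom}(\lambda)/\lambda=\Lambda_n(F),$$
*including when $\Lambda_n(F)=\infty$.*

In the construction, almost all consumers are quoted benchmark prices for one fictitious valuation close to $\Lambda_n(F)$. Rare high quotes sustain this. A firm making such a quote cannot tell whether its rivals are also expensive or are already fighting for the shopper. The constructed outcome is homogeneous, but we do not claim that it has a common factor.

**(3) In a common-factor duopoly that serves everyone, independent errors are asymptotically optimal.** For $n=2$, let $\Pi^{\rm cf}(\lambda)$ be the supremum of profit over all algorithms and all common-factor equilibria in which the consumer buys with probability one.

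**Theorem 4.3.** *For $n=2$, every $F$ and every $\lambda\in(0,1)$, we have $\Pi^{\rm cf}(\lambda)\le\lambda\sqrt{\mathbb Ev^2/(1-\lambda)}$. Moreover,*
$$\lim_{\lambda\downarrow0}\Pi^{\rm cf}(\lambda)/\lambda=\sqrt{\mathbb Ev^2},$$
*and the limit is achieved by equilibria whose prices are independent conditional on $v$.*

When valuations vary and $\lambda$ is small, noisy algorithms can therefore earn strictly more than perfect ones. Within this class, sharing the errors adds nothing to first order.

**(4) The ceiling is robust, but its hypotheses matter.** Say that an outcome has *cap regret* at most $\gamma$ if, for every $x$, the firms' gains from unilaterally replacing $p_i$ by $\min(p_i,x)$ sum to at most $\gamma$.

**Theorem 4.4.** *Suppose $\Lambda_n(F)<\infty$, $h(x)\ge\eta$ wherever defined for some $\eta\in(0,1]$, and cap regret is at most $\gamma\ge0$. If $\gamma>0$, suppose also that $v\le\bar v$. Then*
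$$\mathrm{Loss}\le\eta^{-1/n}\lambda\Lambda_n(F)+2\gamma^{1-1/n}\bar v^{1/n},$$
*where the last term is zero if $\gamma=0$.*

This covers fine price grids. Suppose prices must be multiples of $\Delta$. Rounding a deviation down to the grid costs at most $\Delta$, because demand does not fall. Every grid equilibrium therefore has cap regret at most $n\Delta$.

Coarse menus behave differently. Let $n=2$ and $\lambda=0$, with valuations and prices in $\{L,H\}$ and $H\ge2L$. It is then an equilibrium for perfectly informed firms to charge $v$, although the flexible-price ceiling is zero. Homogeneity and the tail condition cannot be dropped either.

**Proposition 4.5.** *Let $n\ge2$.*

*(i) Without homogeneity, the equilibrium ratio $\Pi/(\lambda\Lambda_n(F))$ is unbounded over $\lambda>0$ and $F$ on $(0,1]$.*

*(ii) Let $\lambda=0$ and $\bar F(x)=x^{-\alpha}$ for $x\ge1$. If $\alpha>n/(n-1)$, every homogeneous equilibrium has $\Pi=0$. If $1<\alpha\le n/(n-1)$, some algorithms admit a homogeneous equilibrium with $\Pi=\mathbb Ev$.*

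## 5. Strategic Choices in Algorithm Development

Jo et al. show that, under a fixed menu, firms may prefer a shared algorithm to a more accurate private one. We revisit that choice with flexible prices.

### 5.1 Model

Each firm publicly chooses a shared algorithm $\xi^c$, which gives all adopters the same signal, or its own algorithm $\xi^i$. We assume that universal adoption is followed by a symmetric pricing equilibrium, and a unilateral switch by some pricing equilibrium.

We measure accuracy by what a monopolist could earn with the algorithm:
$$M(\xi)=\mathbb E\Big[\sup_x\ x\Pr(v\ge x\mid\xi)\Big].$$

### 5.2 Results

**Theorem 5.1.** *In every equilibrium, however the algorithms are correlated, firm $i$ earns at least $\frac\lambda nM(\xi_i)$. If all firms observe the same signal $\xi$, each earns exactly $\frac\lambda nM(\xi)$ in every symmetric equilibrium.*

Applying the two parts after and before a switch gives the following.

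**Corollary 5.2.** *If $M(\xi^i)\ge M(\xi^c)$, firm $i$ weakly gains by leaving the monoculture. If the inequality is strict, universal adoption is not an equilibrium.*

## 6. Discussion

With flexible prices and $\Lambda_n(F)<\infty$, homogeneous algorithms can amplify existing consumer frictions by at most the factor $\Lambda_n(F)/\mathbb Ev$. Their harm vanishes with those frictions. By dominated convergence, the factor tends to one as the number of firms grows.

Our model has identical goods, equal costs, one round of pricing, and no information about who is lazy. Our sharpness results are limits as $\lambda\to0$, and Corollary 5.2 concerns exact monoculture. We leave open the exact constant for all homogeneous duopoly outcomes, which lies between $\sqrt{\mathbb Ev^2}$ and $\Lambda_2(F)$. We also leave open the constant for common-factor outcomes outside Theorem 4.3.

### 6.1 Legal Implications

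**Shared algorithms should be assessed together with price menus.** The concerns raised by Jo et al. apply where a few widely spaced prices are in use. Our results suggest that practices keeping discounts coarse deserve scrutiny alongside model sharing.

**Large overcharges leave a trace in the data.** Suppose an equilibrium has $\mathrm{Loss}>k\lambda\Lambda_n(F)$ for some $k\ge1$. By Theorem 4.4, $h(x)<k^{-n}$ at some price $x$. In such a market, an auditor should look for high quotes that coincide unusually *rarely* among consumers able to pay them.

## A. Model (Continued)

### A.1 Notation

Put
$$b=1-\lambda,\qquad a=\frac{\lambda}{nb},\qquad \kappa=\frac1{n-1},\qquad r=\frac n{n-1}=1+\kappa=n\kappa .$$
Let $g_u(x)=a(u/x-1)$. Then $x(a+g_u(x))=au$, and $G_u=\min(1,g_u)^\kappa$ on $(0,u]$.

In the constructions of B.2 and B.3, all recommended prices are acceptable. A firm's payoff from price $z$, divided by $b$, is then at most the left limit at $z$ of
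$$z\,\big[a\Pr(v>z)+\Pr(\text{all rivals price above }z)\big],\tag{1}$$
with probabilities conditional on its signal. To rule out deviations it therefore suffices to bound (1).

We build outcomes by adding finite measures, called *blocks*. Define $t$ and $s$ for a block as before, and let $f(x)$ be its mass of $\{v>x\}$. By Hölder's inequality, the condition $t^n\le sf^{n-1}$ at a given $x$ is preserved under sums. We may thus publicly split the population, use a homogeneous equilibrium on one part, and use the benchmark on the rest.

### A.2 Proof of Lemma 3.1

Suppose that, given $(v,\omega)$, each price exceeds $x$ with the same probability $G$, and all do so with probability at least $G^n$. Hölder's inequality gives
$$t(x)=\mathbb E[G;\,v>x]\le s(x)^{1/n}\bar F(x)^{1-1/n}.$$
This covers common-factor outcomes.

With equal accuracies, the two signals of Jo et al. are identical with probability $\rho$ and conditionally independent otherwise. A common strategy therefore yields a common-factor outcome.

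In the copula model, given $v$, each signal is determined by comparing a standard normal $Z_i$ with the same threshold. Hence $\Pr(p_i>x\mid Z,v)=\psi(Z_i)$ for one monotone function $\psi\ge0$. Pitt (1982) proved that bounded, coordinatewise increasing functions of a normal vector with nonnegative covariances are nonnegatively correlated. Repeated application, to $Z$ or $-Z$, gives $\mathbb E\prod_i\psi(Z_i)\ge(\mathbb E\psi(Z_1))^n$. ∎

## B. Proofs

### B.1 Proof of Theorems 4.1 and 4.4

Theorem 4.1 is the case $\eta=1$, $\gamma=0$ of Theorem 4.4. Let
$$D=\eta^{-1/n}\bar F^{1/r},\qquad I(x)=\int_x^\infty(\lambda t+bs).$$
The assumption on $h$ says that $t\le s^{1/n}D$.

**Step 1: bounding the loss by $I(0)$.** Let $Y$ be the price paid if the consumer buys, and $v$ otherwise. Then $\mathrm{Loss}=\mathbb EY$ and $Y\le v$. For a shopper, $\Pr(Y>x)=s(x)$.

Consider a lazy consumer with $v>x$. Suppose $j$ prices exceed $x$ and $k\le j$ exceed $v$. If $k<n$, then $Y>x$ with probability $(j-k)/(n-k)\le j/n$. If $k=n$, the probability is $1=j/n$. Hence $\Pr(Y>x)\le\lambda t(x)+bs(x)$, and $\mathrm{Loss}\le I(0)$.

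**Step 2: the cap deviation.** Let $q_1(x)$ and $q_2(x)\le s(x)$ be the probabilities that a lazy consumer and a shopper, respectively, buy at a price above $x$. By Step 1, revenue from these sales is at most $x(\lambda q_1+bq_2)+I(x)$.

A firm that caps its price at $x$ keeps its lazy sales. It also wins the shopper whenever $v$ and all original prices exceed $x$. Summed over the $n$ unilateral deviations, the changed prices earn at least $x(\lambda q_1+nbs)$. Therefore
$$(n-1)\,b\,x\,s(x)\le I(x)+\gamma .\tag{2}$$

**Step 3: integration.** Put $Z(x)=\kappa x^\kappa(I(x)+\gamma)/b$, which is locally absolutely continuous on $(0,\infty)$. Inequality (2) reads $s\le Zx^{-r}$, so $t\le Z^{1/n}x^{-\kappa}D$. Almost everywhere,
$$Z'=\kappa\,(Z/x-x^\kappa s)-r\,a\,x^\kappa t\ \ge\ -r\,a\,Z^{1/n}D .$$
Thus $\big((Z+\delta)^{1/r}\big)'\ge-aD$ for every $\delta>0$.

If $\gamma=0$, then $Z(x)\to0$ as $x\to\infty$. Indeed $x\bar F(x)^{1/r}\le\Lambda_n(F)$, so
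$$x^\kappa I(x)\le x^\kappa\bar F(x)^{1/n}\int_x^\infty\bar F^{1/r}\le\Lambda_n(F)^\kappa\int_x^\infty\bar F^{1/r}\to0 .$$
In this case set $e=0$ and $\bar v=\infty$. If $\gamma>0$, set $e=Z(\bar v)^{1/r}=(\kappa\gamma\bar v^\kappa/b)^{1/r}$. Integrating and letting $\delta\to0$ gives
$$Z(x)^{1/r}\le a\int_x^\infty D+e\qquad(0<x<\bar v).\tag{3}$$

**Step 4: conclusion.** If $a=e=0$, then (3) gives $I=0$ and we are done. Otherwise let $x_0>0$ solve $x_0=a\int_{x_0}^\infty D+e$. Then $I(x_0)\le(n-1)bx_0$: this follows from (3) if $x_0<\bar v$, and $I(x_0)=0$ otherwise. Since $t\le D$ and $s\le1$,
$$I(0)\le\lambda\int_0^{x_0}D+nbx_0=\lambda\int_0^\infty D+nbe .$$
For $\gamma>0$ we have $nbe\le n\kappa^{1/r}\gamma^{1/r}\bar v^{1/n}$. The logarithm of $n\kappa^{1/r}$ is the entropy of a coin with bias $1/n$, so $n\kappa^{1/r}\le2$. ∎

### B.2 Proof of Theorem 4.2

Theorem 4.1 gives the upper bound. For the lower bound, let compact intervals $A$ increase to $(0,\infty)$. By monotone convergence,
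$$\Pr(v\in A)\,\Lambda_n(F\mid A)=\Pr(v\in A)^{1/n}\int_0^\infty\Pr(v>x,\ v\in A)^{1/r}dx\to\Lambda_n(F).$$
By A.1, we may assume that the support of $F$ lies in $(\ell,K]$, where $\ell>0$ and $K$ is its maximum. We may also assume that $F$ is not a point mass, since the benchmark handles that case. Let $\mu=\mathbb Ev$.

**Step 1: parameters.** Fix $C>1$ and now let $D=\min(\bar F^{1/r},C\bar F)\ge\bar F$. This is the survival function of a probability measure $\nu$. Because $D$ is an increasing $C$-Lipschitz function of $\bar F$, we have $\nu\le CF$ as measures.

Put $T(x)=\int_x^\infty D$ and $V=T(0)$. Then $V>\mu$, and $V\to\Lambda_n(F)$ as $C\to\infty$. Fix $W\in(\mu,V)$ and $\delta\in(0,1)$, and let $c=1-(\mu/W)^\kappa$. Choose $\varepsilon\in(0,\ell)$ so small that
$$(V/\varepsilon-1)^\kappa-(V/\ell-1)^\kappa>(W/\varepsilon-1)^\kappa,\tag{4}$$
$$12n^2(V/\ell-1)^\kappa\le\delta c^2(W/\varepsilon-1)^\kappa.\tag{5}$$
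These choices stay fixed. From now on $\lambda>0$ is sufficiently small, and asymptotic notation refers to $\lambda\to0$.

**Step 2: offers and types.** On $[\varepsilon,K]$ let $R(x)=(aT(x)/x)^\kappa$. This function is absolutely continuous, decreases to zero, and equals $G_V$ on $[\varepsilon,\ell]$.

An *offer* is a pair $(q,u)$, and offers carry the measure $\Omega=n\,(-dR)(q)\,\nu(du)$. We call $u$ the *tag* and $y=\min(q,u)$ the *price*. The offer is *free* if $q<u$ and *capped* otherwise. Its *type* consists of $y$ and this label. A firm given an offer learns only the type and is recommended the price $y$.

Offers priced above $x\ge\varepsilon$ have mass $nR(x)D(x)$. Free types have measure $nD(y)(-dR)(y)$. The mean tag $m$ of a type is $y$ if it is capped and $y+T(y)/D(y)$ if it is free.

Types priced in $(\varepsilon,\ell)$ are *middle*. They are free and have $m=V$. A *random middle type* has a price with survival function
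$$S_0(z)=\frac{R(z)-R(\ell)}{R(\varepsilon)-R(\ell)},\qquad \varepsilon\le z\le\ell.$$
All other offers and types are *high*. Finally, let
$$N(x)=a\int_{y>x}u\,d\Omega=naR(x)\big(xD(x)+T(x)\big).$$
Differentiation gives $-d(R^n)=\kappa N(x)x^{-2}dx$.

**Step 3: four blocks.** In each block, roles are assigned to firms uniformly at random.

*Block 1.* Draw $x$ from the measure $-d(R^n)$. One firm receives the free type with price $x$. The others receive independent offers from the probability law $au\,d\Omega/N(x)$ on offers priced above $x$. The valuation is the largest of their tags.

*Block 2.* Draw a high offer from the measure
$$\frac{d\Omega}{(n-2)(1-g_u(\varepsilon))},$$
whose mass on high offers is at most $6R(\ell)$. This is where we need $n\ge3$. Set $v=u$. Two firms draw independent prices in $(0,u]$ with survival function $\min(1,g_u)$.

- If both draws are at most $\varepsilon$, both are kept, and the other $n-2$ firms receive the offer.
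- If exactly one is, it is kept, and the other $n-1$ firms receive independent random middle types.
- If neither is, the realization is discarded.

*Block 3.* This block has mass $w$ before discarding. Draw $v\sim F$ and, independently, $n$ independent prices from $G_W$. Keep the draws that are at most $\varepsilon$, and replace each other draw by an independent random middle type. Discard the realization if no draw is kept.

A firm that keeps its draw learns its price and its block, and in Block 2 it also learns $v$.

Choose $w$ so that Blocks 2 and 3 together hand out middle types of total mass
$$n\big(R(\varepsilon)-R(\ell)\big)\big(1-g_V(\varepsilon)\big),$$
counted over all firms. Block 2 supplies an $O(a)$ fraction of this, and Block 3 supplies $nwG_W(\varepsilon)(1-g_W(\varepsilon))$. By (4), $w$ converges to a limit greater than one. Also $wG_W(\varepsilon)\le R(\varepsilon)$.

*Block 4.* The valuation marginal of Block 1 is at most the total measure of the tags it draws, which is at most $(aK/\varepsilon)nR(\varepsilon)\nu$. That of Block 2 is at most $6R(\ell)\nu$. Both are $o(1)F$, and that of Block 3 is at most $wF$. Add a publicly announced benchmark block that brings the total marginal to $(w+\delta)F$. Its own marginal is at least $(\delta/2)F$.

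The outcome is the sum of the four blocks divided by $w+\delta$. Every recommended price is acceptable. We work with the unnormalized sum.

**Step 4: beliefs of a type.** Fix a type with price $y$ and mean tag $m$. We express masses, summed over firms, per unit of the type's $\Omega$-measure.

In Block 1, a free type is cheapest with mass $R(y)^{n-1}/D(y)=g_m(y)$. A capped type is never cheapest, and for it $g_m(y)=0$. Either kind faces a cheapest rival in $dx$, for $\varepsilon<x<y$, with mass
$$(n-1)\cdot\kappa N(x)x^{-2}dx\cdot\frac{am}{N(x)}=am\,x^{-2}dx .$$
For $z\in[\varepsilon,y]$, its Block 1 mass with all rivals above $z$ is therefore
$$g_m(y)+am(1/z-1/y)=g_m(z).\tag{6}$$

In particular, its total mass in Block 1 is $g_m(\varepsilon)$. Blocks 2 and 3 give it mass $1-g_m(\varepsilon)$. For middle types this is the choice of $w$. For high types, Block 2 hands out each offer with mass $1-g_u(\varepsilon)$, which is affine in $u$.

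The total is one, so these masses are conditional probabilities. In Blocks 2 and 3, some rival prices at most $\varepsilon$. Following the recommendation therefore earns $y(a+g_m(y))=am$, in units of $b$.

**Step 5: no type deviates.** We show that (1) is at most $am$.

*Prices $z\in[\varepsilon,y]$.* By (6), expression (1) is at most $z(a+g_m(z))=am$.

*Prices $z<\varepsilon$.* It suffices to show that Blocks 2 and 3 contribute at most $g_m(z)-g_m(\varepsilon)=am(1/z-1/\varepsilon)$ to the probability of winning. A high offer contributes
$$\frac{\big(\min(1,g_u(z))-g_u(\varepsilon)\big)^2}{1-g_u(\varepsilon)}\le g_u(z)-g_u(\varepsilon),$$
and averaging over its tag gives the claim.

A middle type in these blocks wins with conditional probability at most $au(1/z-1/\varepsilon)/(1-g_u(\varepsilon))$, where $u=W$ in Block 3 and $u\le K$ in Block 2. Block 2 has relative weight $O(a)$. The contribution is thus at most $a(W+o(1))(1/z-1/\varepsilon)$, uniformly in $z$. This suffices because $W<V=m$.

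*Prices $z\in(y,K]$.* Let $d=D(z)/D(y)$ for a free type and $d=0$ for a capped type. Uniformly over types and $z$,
$$\Pr(v\le z)\ge(1-o(1))(1-d).$$
For high types this comes from Block 2, where $v=u$. For middle types it comes from Block 3 and $\bar F\le D$. Since $z\le K$ and $y\ge\varepsilon$, it follows that
$$z\Pr(v>z)\le zd+y(1-d).$$

A capped type never wins at $z$, so (1) is at most $ay=am$. A free type wins with probability $g_m(y)(N(z)/N(y))^{n-1}$. The function $xD(x)+T(x)=\int_{u>x}u\,d\nu$ is nonincreasing, so $z$ times this probability is at most $aT(z)/D(y)$. Hence (1) is at most
$$a\Big[y+\frac{(z-y)D(z)+T(z)}{D(y)}\Big]\le a\Big[y+\frac{T(y)}{D(y)}\Big]=am .$$
Prices above $K$ earn nothing.

**Step 6: no firm that keeps its draw deviates.** We first show that for $u\in[\ell,K]$ and $z\in[\varepsilon,\ell]$,
$$S_0(z)\le\frac{G_\ell(z)}{G_\ell(\varepsilon)}\le\frac{G_u(z)}{G_u(\varepsilon)} .\tag{7}$$
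The derivative of $G_V$ with respect to $G_\ell$ is $(V/\ell)\big((\ell-z)/(V-z)\big)^{1-\kappa}$, which increases with $G_\ell$. So $G_V-G_V(\ell)$ is a convex function of $G_\ell$ that vanishes at zero. This gives the first inequality. The second holds because $(u-z)/(u-\varepsilon)$ is nondecreasing in $u$.

Now take $u=v$ in Block 2 and $u=W$ in Block 3. A price $z\le\varepsilon$ wins with probability $\min(1,g_u(z))$, so the recommended price earns $au$ and no such $z$ earns more. A price $z\in(\varepsilon,\ell)$ wins with probability $g_u(\varepsilon)S_0(z)^{n-1}\le g_u(z)$, by (7). A price $z\ge\ell$ never wins. It earns at most $au$ in Block 2, and at most $a\mu<aW$ in Block 3.

We have therefore constructed an equilibrium.

**Step 7: homogeneity.** For $x\in[\varepsilon,K)$, Blocks 1–3 together have
$$s=R^n,\qquad t=RD,\qquad f\ge w\big(1-G_W(\varepsilon)^n\big)\bar F\ge\bar F .$$
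Since $D^n\le\bar F^{\,n-1}$, they satisfy $t^n\le sf^{n-1}$. Adding Block 4 preserves this. For $x\ge K$ there is nothing to check.

Let $x<\varepsilon$. It suffices to prove that
$$\Psi:=s-n\zeta^{n-1}t+(n-1)\zeta^nf\ge0\qquad\text{for all }\zeta\in(0,1],$$
since $\zeta=t/f$ then gives the claim. The quantity $\Psi$ is additive over blocks. A unit mass of independent prices, each above $x$ with probability $G$, contributes
$$G^n-n\zeta^{n-1}G+(n-1)\zeta^n=(G-\zeta)^2\sum_{j=0}^{n-2}(j+1)\zeta^jG^{n-2-j}\ge\zeta^{n-2}(G-\zeta)^2 .$$

Treat all prices in the discarded realizations as above $x$. These realizations have mass at most $R(\varepsilon)(g_W(\varepsilon)+O(a^2))$. This is less than the mass $R(\varepsilon)g_V(\varepsilon)$ of Block 1, where all prices also exceed $x$. Deleting Block 1 and restoring the discarded realizations can therefore only lower $\Psi$.

With $k=\min(1,g_u(x))$, a unit mass of the restored Block 2 contributes
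$$k^2-\zeta^{n-1}(n-2+2k)+(n-1)\zeta^n\ \ge\ -\zeta^{n-1}\big(\zeta^{n-1}-(n-1)\zeta+n-2\big)\ \ge\ -\tfrac{n^2}2\zeta^{n-1}(1-\zeta)^2 .$$
The first inequality minimizes over $k$, and the second is Taylor's theorem at $\zeta=1$. Put $G=G_W(x)$ and $\bar G=\mathbb E\,G_v(x)$. Using $w\ge1$ for Block 3 and Jensen's inequality for Block 4,
$$\frac{\Psi}{\zeta^{n-2}}\ge\frac\delta2\big[(G-\zeta)^2+(\bar G-\zeta)^2\big]-3n^2R(\ell)\,\zeta(1-\zeta)^2 .\tag{8}$$

If $G=1$, the right side is nonnegative because $R(\ell)\to0$. If $G<1$, concavity gives $\bar G\le g_\mu(x)^\kappa\le(1-c)G$. The bracket in (8) is then at least $c^2G^2/2$ when $\zeta\le G$, and at least $c^2\zeta^2$ when $\zeta>G$. In both cases it is at least $c^2\zeta G_W(\varepsilon)/2$. By (5), the right side of (8) is nonnegative.

**Step 8: profit.** The firms that keep their draws in Block 3 have total mass $nw(1-G_W(\varepsilon))$, and each earns $baW$. After normalization,
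$$\Pi\ge\lambda W\,\frac{w\,(1-o(1))}{w+\delta}\ge\frac{\lambda W(1-o(1))}{1+\delta}.$$
Let $\lambda\to0$, and then $\delta\to0$, $W\to V$ and $C\to\infty$. ∎

### B.3 Proof of Theorem 4.3

**Upper bound.** Assume $\mathbb Ev^2<\infty$. Let $G(x)=\Pr(p_i>x\mid v,\omega)$. The consumer always buys, so $G(v)^2=0$ almost surely and both prices are acceptable. A sale above $x$ has probability $bS(x)$, where
$$S(x)=\mathbb E\big[2aG(x)+G(x)^2\big]\le(1+2a)\bar F(x).$$

Fix $0<x<z$, and let a firm replace every price in $(x,z]$ by $x$. Summed over the two firms and divided by $b$, the original prices in $(x,z]$ earn
$$x\big(S(x)-S(z)\big)+\int_x^z\big(S(y)-S(z)\big)dy .$$
The replacements earn at least $2x\,\mathbb E[(G(x)-G(z))(a+G(x))]$. Equilibrium therefore requires
$$x\,\mathbb E\big(G(x)-G(z)\big)^2\le\int_x^z\big(S(y)-S(z)\big)dy .$$

We have $S(x)-S(z)\le2\,\mathbb E[(G(x)-G(z))(a+G(x));\,v>x]$. The Cauchy–Schwarz inequality now gives
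$$x\big(S(x)-S(z)\big)^2\le4\big(S(x)+a^2\bar F(x)\big)\int_x^z\big(S(y)-S(z)\big)dy .$$
The integral is at most $(z-x)(S(x)-S(z))$, so $S$ is locally Lipschitz. At a point of differentiability, divide by $(z-x)^2$ and let $z\downarrow x$. This yields $x|S'|\le2(S+a^2\bar F)$, that is,
$$(x^2S)'\ge-2a^2x\bar F .$$

Since $x^2S\to0$ at infinity, we get $x^2S(x)\le a^2\,\mathbb Ev^2$. Using $1+2a=1/b$,
$$\Pi=b\int_0^\infty S\le b\int_0^\infty\min\Big(\frac1b,\frac{a^2\,\mathbb Ev^2}{x^2}\Big)dx=\lambda\sqrt{\mathbb Ev^2/b}.$$

**Lower bound.** As in B.2, we may assume that $F$ is supported in $(\ell,K]$ with $\ell>0$ and is not a point mass. Splitting the population according to $v$ preserves independence given $v$.

We work in $L^2(F)$, with norm $\|\cdot\|$. Define
$$e_\theta=\cos\theta+\sin\theta\,\frac{v-\mathbb Ev}{\sqrt{\operatorname{Var}v}},\qquad\text{so that}\qquad\mathbb E[e_\theta e_{\theta'}]=\cos(\theta-\theta').$$
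Then $e_0=1$ and $v=\|v\|e_{\theta_0}$ for some $\theta_0\in(0,\pi/2)$. For small $\lambda$, define $\beta\in(0,\pi/2)$ by
$$\theta_0\cot\beta=\log\frac{(1+a)\ell}{a\|v\|}.$$
Note that $\beta\to0$ as $\lambda\to0$. For $\theta\in[0,\theta_0]$, set
$$x_\theta=\ell\exp\Big(-\frac{\theta_0-\theta}{\sin\beta\cos\beta}\Big),\qquad\varphi_\theta=\|v\|\exp\big(-(\theta_0-\theta)\tan\beta\big)\,e_\theta .$$

Given $v$, each firm is independently recommended a price and learns nothing else. The survival function of this price is
$$G(x_\theta)=a\Big(\frac{\varphi_\theta}{x_\theta}-1\Big)\ \text{ on }[x_0,\ell],\qquad G=g_v\ \text{ on }[\ell,v].$$
The two pieces agree at $\ell$, and the choice of $\beta$ gives $G(x_0)=1$. Moreover,
$$-\frac{d}{d\theta}G(x_\theta)=\frac{a\|v\|}{\ell\sin\beta}\exp\big((\theta_0-\theta)\cot\beta\big)\,e_{\theta-\beta}.$$
The function $e_\theta$ is positive for $\theta\in[0,\theta_0]$, being a nonzero nonnegative combination of $1$ and $v$. It is positive for $\theta\in[-\beta,0]$ when $\beta$ is small, because $v$ is bounded. So $G$ is a valid continuous survival function.

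Measure payoffs in units of $ab=\lambda/2$. Given $v$, the price $x_\theta$ earns $\varphi_\theta$, and a price $z\ge\ell$ earns $v\mathbf 1\{z\le v\}\le\varphi_{\theta_0}$. Prices below $x_0$ earn less than $x_0$ does.

A firm recommended $x_\theta$ has posterior density proportional to $e_{\theta-\beta}$ with respect to $F$. Its payoff from $x_{\theta'}$ is proportional to
$$\exp(\theta'\tan\beta)\cos(\theta'-\theta+\beta).$$
The derivative in $\theta'$ has the sign of $\sin(\theta-\theta')$, so the recommendation is optimal.

A firm recommended $y>\ell$ has posterior density proportional to $v\mathbf 1\{v>y\}$ and earns $v$. No other price of at least $\ell$ does better. For the remaining prices, we need
$$\mathbb E[v(v-\varphi_\theta);\,v>y]\ge0 .$$
This holds without the restriction $v>y$, by Cauchy–Schwarz and $\|\varphi_\theta\|\le\|v\|$. Also, $v-\varphi_\theta$ is affine in $v$ with slope at least $1-\sin\theta/\sin\theta_0\ge0$. The integrand thus changes sign at most once, from negative to positive, and the inequality holds for every $y$.

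This is an equilibrium in which every consumer buys. Each firm earns at least its payoff from $x_0$, so $\Pi\ge\lambda\|v\|\exp(-\theta_0\tan\beta)$. Letting $\lambda\to0$ completes the proof. ∎

### B.4 Proof of Proposition 4.5

*(i)* Recommend independent prices from $G_1$ and let $v=\max_ip_i$. Compared with the benchmark for valuation $1$, following the recommendation earns the same and no deviation earns more. So this is an equilibrium with $\Pi=\lambda$. Since $\bar F(x)\le n(a/x)^\kappa$ on $(0,1)$, we have $\Lambda_n(F)\le nr\,a^{1/n}$, which tends to zero with $\lambda$.

*(ii)* If $\alpha>r$, then $\Lambda_n(F)<\infty$ and Theorem 4.1 applies. Otherwise let $k=(n-1)(\alpha-1)\le1$. Recommend $v$ to a uniformly random firm. Recommend $vX_j$ to each other firm $j$, where the $X_j$ are independent of each other and of $v$, with density $(\alpha-1)x^{-\alpha}$ on $(1,\infty)$. Firms learn only their own recommendations.

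Given the recommendation $y$, a firm's posterior over $v$ is proportional to a unit atom at $y$ plus the density $ky/v^2$ on $(1,y)$. A price $z\in[1,y]$ earns an amount proportional to $z+k(y-z)\le y$. Prices below $1$ earn less than the price $1$, and prices above $y$ earn nothing. So this is an equilibrium with $\Pi=\mathbb Ev$. It is homogeneous because $s=t=\bar F$. ∎

### B.5 Proof of Theorem 5.1

Whatever its rivals do, a firm with an acceptable price sells with probability at least $\lambda/n$. Pricing as a nearly optimal monopolist gives the first claim.

For the second claim, condition on $\xi$ and let $M_\xi=\sup_xx\Pr(v\ge x\mid\xi)$, which is almost surely finite. Prices are then i.i.d. and independent of $v$. Let $G$ be their survival function and $\pi$ the conditional equilibrium payoff. We must show that $\pi\le\lambda M_\xi/n$, so we may assume $\pi>0$.

The price law has no atoms. An atom would be a positive price accepted with positive probability, and slightly undercutting it would be profitable. We can therefore choose best responses $x_j$ with $G(x_j)\to0$.

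With probability at least $1-(n-1)G(x_j)$, all rivals are cheaper than $x_j$. In that event the firm sells with probability $\lambda/n$ if $v\ge x_j$, and otherwise not at all. Hence
$$\pi\le M_\xi\big(\lambda/n+(n-1)G(x_j)\big)\to\lambda M_\xi/n .$$
Taking expectations over $\xi$ finishes the proof. ∎
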